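\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Inference of diffusions on networks at finite time: the Level 2.5 observables as an exact white noise,
\\ with applications to disordered media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inference of a force from one diffusive trajectory of duration $T$ is governed for large $T$ by the large deviations at Level 2.5 of the empirical density and current. We prove that on one-dimensional networks (the line, the ring, any locally finite metric graph) this description has an exact counterpart at every deterministic time $T>0$. Once the number of crossings of each point is shifted by one half against the direction of the last exit, the field whose square is integrated in the rate function coincides with a Gaussian white noise on the visited region. Conversely, this noise determines the density and the shifted current as the unique admissible solution of an equation of Bessel type. This is a Ray-Knight theorem at fixed time, valid with cycles and out of equilibrium. We assume only that the process does not explode and that, on each edge, the diffusion coefficient is positive and continuous and the force derives from a continuous potential. For $C^1$ coefficients we deduce chi-square bounds valid at every $T$ and, for a constant diffusion coefficient, multiscale confidence intervals. Applications to a disordered potential on the line and to a driven ring are given.
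\end{abstract}

\maketitle

\section{Introduction}

Reconstructing a Markov model from an observed trajectory is a classical problem of statistics \cite{billingsley,kutoyants} and has become a common task in physics \cite{cocco,ronceray}. Monthus \cite{monthus} analyzed the fluctuations of the inferred model through the large deviations at Level 2.5 \cite{maes,barato}. For a diffusion with force $F$ and diffusion coefficient $D$, the empirical density $\rho$ and current $j$ over the time $T$ yield the inferred force $\hat F=(j+D\rho')/\rho$, whose probability behaves as $e^{-T{\cal I}}$ with
\begin{equation}
T{\cal I}=\frac12\int dx\left[\sqrt{\frac{T\rho(x)}{2D(x)}}\,\big(\hat F(x)-F(x)\big)\right]^2 .
\label{rate}
\end{equation}
This formula requires a steady state and a time $T$ long enough to reach it. In disordered media the relaxation time can be huge, and an infinite sample may have no steady state \cite{bouchaud,brox}. Moreover, the relaxation time depends on the unknown force. One would therefore like to know the law of the inference error at the actual duration of the experiment.

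In mathematical statistics, drift estimation is known to be equivalent to a Gaussian white noise model as $T\to+\infty$, for classes of ergodic or null recurrent diffusions \cite{delattre,dalalyan}. Multiscale tests have been calibrated in the ergodic limit \cite{brutsche}. At finite $T$, martingale methods give inequalities \cite{spokoiny} rather than exact laws.

In probability theory, the Ray-Knight theorems \cite{ray,knight,revuzyor} describe the occupation density on the line by squared Bessel processes at special random times (see \cite{aidekon} for a joint representation by a two-parameter white noise). At a fixed time, the descriptions of Refs.~\cite{perkins,jeulin,leuridan} involve conditionings or additional drifts. Cycles destroy the spatial Markov property of the occupation density \cite{kaspi,pitman}, and the Gaussian isomorphism of Ref.~\cite{ekmrs} needs detailed balance and an inverse local time.

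The goal of this paper is to show that, on any one-dimensional network and at any fixed time, \emph{the bracket of Eq.~\ref{rate} is exactly a white noise}, after a shift $\pm1/(2T)$ of the current. The resulting equation determines the law of the observables. To our knowledge, neither statement has appeared before, even for Brownian motion on the line.

The proof starts from the known joint law of the occupation times, currents and last-exit tree of a jump process \cite{whittle,brydges,huang,merkl}. We change variables so that the weight of the tree becomes the Jacobian, in the spirit of the Nicolai map of supersymmetric theories \cite{nicolai,parisi}. Injectivity follows from counting the flux through a cut, as in the theory of break divisors on metric graphs \cite{abks}.

Section \ref{sec_general} defines the model and states the theorem. Section \ref{sec_jump} treats jump processes on finite graphs, as a preparation for the construction of the white noise in Section \ref{sec_diff}. Section \ref{sec_unique} reconstructs the observables from the noise. The theorem is applied to the inference of the force in Section \ref{sec_force} and to disordered media in Section \ref{sec_disorder}. Section \ref{sec_conclusion} concludes, and Appendix \ref{app} contains a Gaussian estimate.

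\section{General principles for the inference on a network at finite time}
\label{sec_general}

\subsection{Model and notations}

The network $\Gamma$ is a connected metric graph with finitely many edges at each vertex. Each edge is a compact interval with an orientation and a coordinate $x$. Currents change sign when the orientation is reversed. By adding vertices, we may assume that there are no loops and that the starting point $o$ is a vertex.

Each closed edge carries a continuous function $D>0$ and a continuous function $U$, which defines the force $F=-DU'$, possibly a distribution. No matching of $U$ is required between edges, so that the force may drive currents around cycles. The diffusion $X_t$ has the generator
\begin{equation}
e^{U}\big(De^{-U}f'\big)'=(Df')'+Ff'
\end{equation}
on the edges, with the Kirchhoff condition $\sum D\,\partial f=0$ on the outgoing derivatives at each vertex \cite{freidlin}. In precise terms, introduce the scale
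\begin{equation}
ds=\frac{e^{U(x)}}{D(x)}\,dx .
\end{equation}
Near any point, normalize $U$ to vanish there on all branches. Then $X$ is, in the coordinate $s$, a Walsh Brownian motion with equal weights \cite{walsh}, time-changed with the speed measure $e^{-U}dx$. We assume that $X$ visits finitely many edges in finite time, which is automatic when $\Gamma$ is finite.

We use three standard properties, inherited from Brownian motion through this local description \cite{revuzyor,walsh}.

(P1) The occupation density $\ell_t(x)$ with respect to $dx$ is jointly continuous, and increases only when $X_t=x$.

(P2) Let $\Gamma$ be finite, and let $V$ be a finite set containing its vertices. When observed on $V$ and timed by the local times $\ell_t(y)$, the diffusion is a Markov jump process. Its rate from $y$ to a neighbor $x$ along the interval $e$ is
\begin{equation}
w_{y\to x}=\frac{e^{U(y)}}{S_e},\qquad S_e=\int_e ds .
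\label{rates}
\end{equation}

(P3) Almost surely, $\ell_T$ is positive at every vertex visited before $T$ and at every point crossed by the trajectory.

\subsection{Time-empirical observables and the shifted current}

Fix a deterministic time $T>0$. We consider the following observables.

(i) The occupation density is $\ell(x)=\ell_T(x)=T\rho(x)$, and the visited region is $O=\{\ell>0\}$.

(ii) The integer $n(x)=Tj(x)$ is the number of traversals of a small interval around $x$ in the positive direction, minus the number in the negative direction.

(iii) The arrow $\sigma(x)=\pm1$ is the direction in which the trajectory leaves $x$ after its last visit before $T$.

The last two are defined inside the edges for $x\neq X_T$, and for visited points in the case of $\sigma$. The \emph{shifted current} on $O$ is
\begin{equation}
\theta(x)=n(x)-\frac{\sigma(x)}{2}\ \in\ \mathbb Z+\frac12 .
\label{theta}
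\end{equation}

An \emph{integer current from $o$ to $z$} is an integer-valued function on the edges, constant between consecutive points of the set formed by the vertices and $z$, whose net outflow at each point $x$ is $\delta_{x,o}-\delta_{x,z}$. The constitutive constraints of the observables are collected in the following definition.

\medskip
\noindent{\bf Definition.} A pair $(\ell,\theta)$ is \emph{admissible} if:

(a) $\ell\ge0$ is continuous with compact support, and $\int_\Gamma\ell\,dx=T$;

(b) $\theta$ is defined on $O=\{\ell>0\}$, takes values in $\mathbb Z+\frac12$, and is constant on each of finitely many pieces (its values at the break points are ignored);

(c) for every $z\in O$ there is an integer current $n_z$ from $o$ to $z$ that vanishes near every zero of $\ell$ and satisfies $|n_z-\theta|=\frac12$ on $O$.

\subsection{Exact form of the Level 2.5 at finite time}

Given a standard white noise $\xi$ on $\Gamma$, define on each edge
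\begin{equation}
R(x)=e^{U(x)/2}\sqrt{\ell(x)},\qquad B(x)=\int^x\frac{e^{U(y)/2}}{\sqrt{2D(y)}}\,\xi(dy).
\end{equation}
The Wiener integral $B$ is a continuous Gaussian process with independent increments of variance $ds/2$. The central equation is
\begin{equation}
R(x_2)-R(x_1)+\frac12\int_{x_1}^{x_2}\frac{\theta}{R}\,ds=B(x_2)-B(x_1)
\qquad\text{for every interval }[x_1,x_2]\subset O\text{ of an edge.}
\label{main}
\end{equation}
It involves no stochastic integral of the data, and it is unchanged if a constant is added to $U$ on an edge.

\medskip
\noindent{\bf Theorem.} {\it Under the above assumptions, the following statements hold for every $T>0$.

(1) On an enlarged probability space, there is a standard white noise $\xi$ on $\Gamma$ such that the empirical pair $(\ell,\theta)$ almost surely solves Eq.~\ref{main}.

(2) The empirical pair is almost surely admissible. For any continuous functions $B$ on the edges, Eq.~\ref{main} has at most one admissible solution. Hence it has exactly one for almost every $\xi$, and this solution has the law of the empirical pair.

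(3) The boundary of $O$ is finite and, conditionally on $(\ell,\theta)$, the field $\xi$ is a standard white noise outside $O$. Hence the field computed from the data on $O$ by Eq.~\ref{main}, completed by an independent white noise outside $O$, is exactly a standard white noise on $\Gamma$.}
\medskip

When $U$ and $D$ are $C^1$, Eq.~\ref{main} reads, in the sense of distributions inside the edges,
\begin{equation}
\sqrt{\frac{T\rho}{2D}}\,\big(\hat F-F\big)=\xi\quad\text{on }O,
\qquad\text{where}\qquad
\sqrt\rho\,\hat F\equiv\frac{1}{\sqrt\rho}\left(j-\frac{\sigma}{2T}\right)+2D\big(\sqrt\rho\big)' .
\label{exact}
\end{equation}
The left-hand side is the bracket of Eq.~\ref{rate}, with $j$ replaced by $j-\sigma/(2T)$.

\section{Markov jump process on a finite graph}
\label{sec_jump}

\subsection{Empirical observables and auxiliary variables}

Consider a finite connected graph $(V,E)$ without loops or multiple edges. Each edge $e=(y,x)$ has a reference orientation and two positive rates $w_{y\to x}$ and $w_{x\to y}$. The jump process starts at $o$ and spends the time $\ell_y$ at $y$. It is stopped when $\sum_y m_y\ell_y=T$, for given weights $m_y>0$.

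Let $A$ be the set of visited vertices, $z$ the final position, and $n_e$ the net number of jumps along $e$. For $y\in A\setminus\{z\}$, let $e(y)$ be the edge of the last exit from $y$. These edges form a spanning tree ${\cal T}$ of $A$ directed towards $z$. For $e\in{\cal T}$, let $\sigma_e=\pm1$ be this direction and set $\theta_e=n_e-\sigma_e/2$.

For independent Poisson variables $N_a,N'_b$ of means $a,b\geq 0$, define
\begin{equation}
p_n(a,b)=\mathbb P(N_a-N'_b=n),\qquad H_\theta(a,b)=\mathbb P(N_a-N'_b>\theta)
\end{equation}
for integer $n$ and half-integer $\theta$. They satisfy
\begin{equation}
H_{n-1/2}-H_{n+1/2}=p_n,\qquad \partial_aH_\theta=p_{\theta-1/2},\qquad\partial_bH_\theta=-p_{\theta+1/2},\qquad H_\theta(a,b)=1-H_{-\theta}(b,a).
\label{Hprop}
\end{equation}
For $e=(y,x)$, put $a_e=w_{y\to x}\ell_y$ and $b_e=w_{x\to y}\ell_x$, and define
\begin{equation}
\begin{array}{ll}
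u_e=H_{\theta_e}(a_e,b_e)&\quad\text{if }e\in{\cal T},\\[2pt]
u_e\text{ uniform in }\big]H_{n_e+1/2}(a_e,b_e),\,H_{n_e-1/2}(a_e,b_e)\big[&\quad\text{if }e\notin{\cal T},
\end{array}
\label{udef}
\end{equation}
where the uniform choices are conditionally independent. Reversing the orientation of $e$ changes $u_e$ into $1-u_e$.

\medskip
\noindent{\bf Proposition.} {\it The variables $(u_e)_{e\in E}$ are independent and uniform on $]0,1[$.}
\medskip

The proof occupies the next three subsections.

\subsection{Joint law of the observables}

We recall the last-exit argument \cite{whittle,huang,merkl} in the form we need. Drive the process by independent Poisson clocks, one for each direction $y\to x$, run on the time spent at $y$.

Fix a set $A\ni o$, a root $z\in A$, and a spanning tree ${\cal T}$ of $A$ directed towards $z$. Fix also an integer current $n$ from $o$ to $z$ carried by the edges inside $A$, and times $\ell_y$ that are positive exactly on $A$ and satisfy $\sum m_y\ell_y=T$. Up to null events, the process produces these data if and only if:

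($\alpha$) for each $y\in A\setminus\{z\}$, the clock of the exit $e(y)$ rings at $\ell_y$;

($\beta$) on each edge $e$, the net number of rings within the time budgets $[0,\ell_y]$ of its two ends is $n_e$.

Necessity is clear. Conversely, assume ($\alpha$) and ($\beta$), and run the process until it stands at a vertex with no ring left in its budget. By the conservation law of $n$, this vertex is $z$. The unused rings then form a flow that is conserved at every vertex and does not leave $z$. If a vertex $y$ had an unused ring, its last ring, along $e(y)$, would be unused. The next vertex in the tree would then have an unused ring too, and so on up to $z$, which is impossible. So all rings are used and the data are produced.

A ring at $\ell_y$ has the intensity $w\,d\ell_y$ and leaves the other rings Poissonian. For a tree edge with $\sigma_e=\pm1$, these other rings must have the net number $n_e\mp1=\theta_e\mp\frac12$. By Eq.~\ref{Hprop}, the probability of the data is therefore
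\begin{equation}
J_z(\ell)\prod_{e\notin{\cal T}}p_{n_e}(a_e,b_e)\prod_{y\in A\setminus\{z\}}d\ell_y,
\qquad
J_z(\ell)=\prod_{y\in A\setminus\{z\}}\left|\frac{\partial u_{e(y)}}{\partial\ell_y}\right| .
\label{law}
\end{equation}

\subsection{The sum over the final position is a Jacobian}

Call \emph{class} the collection $\chi$ formed by $A$, the undirected tree ${\cal T}$, the values $\theta_e$ on ${\cal T}$ and the values $n_e$ off ${\cal T}$. Moving the root across a tree edge reverses $\sigma_e$ and changes $n_e$ by one unit, without changing $\theta_e$. So every $z\in A$ is a possible root for the class. We denote by $n^z$ the corresponding integer current from $o$ to $z$.

Let $\nu(d\ell)=\delta(T-\sum m_y\ell_y)\prod_{y\in A}d\ell_y$, so that $\prod_{y\neq z}d\ell_y=m_z\,\nu(d\ell)$. Sum Eq.~\ref{law} over $z$, and note that $p_{n_e}$ is the length of the interval in Eq.~\ref{udef}. The joint law of $\chi$, $\ell$ and $(u_e)_{e\notin{\cal T}}$ is then
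\begin{equation}
\Big[\sum_{z\in A}m_zJ_z(\ell)\Big]\,\nu(d\ell)\prod_{e\notin{\cal T}}du_e ,
\label{lawclass}
\end{equation}
where each $u_e$ ranges over its interval.

The bracket is the absolute value of the Jacobian of $\ell\mapsto\big((u_e)_{e\in{\cal T}},\sum m_y\ell_y\big)$. Indeed, each row of the matrix $(\partial u_e/\partial\ell_y)_{e\in{\cal T},y\in A}$ has one positive and one negative entry, at the two ends of $e$. The minor omitting the column $z$ is triangular when the vertices are ordered by their distance to $z$, so its absolute value is $J_z$. The signed minors form a vector in the kernel of the matrix, and the sign pattern of the rows forces all its components to have the same sign. Expanding along the last row $(m_y)$ gives the bracket.

By the change of variables formula, the vector $u$ thus has a density ${\cal N}(u)$ on $]0,1[^E$, equal to the number of pairs $(\chi,\ell)$ compatible with $u$ through Eq.~\ref{udef}. Since ${\cal N}$ has integral one on a cube of volume one, it remains to prove ${\cal N}\le1$.

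\subsection{Injectivity}

Let $(\chi,\ell)$ and $(\tilde\chi,\tilde\ell)$ be compatible with the same $u$, and suppose $\ell\ne\tilde\ell$. Both satisfy the constraint on $T$, so we can choose $z$ with $\ell_z>\tilde\ell_z$ and $\tilde z$ in $K=\{y:\tilde\ell_y>\ell_y\}$. Use these vertices as roots, and write $n=n^z$ and $\tilde n=\tilde n^{\tilde z}$. Since $\tilde z\in K$ and $z\notin K$, the total flux of $\tilde n-n$ out of $K$ is $-1$.

Hence some edge $e$, oriented out of $K$, has $\tilde n_e\le n_e-1$. On this edge $\tilde a_e>a_e$ and $\tilde b_e\le b_e$, so that
\begin{equation}
u_e\ge H_{\tilde n_e+1/2}(\tilde a_e,\tilde b_e)\ge H_{n_e-1/2}(\tilde a_e,\tilde b_e)\ge H_{n_e-1/2}(a_e,\tilde b_e)\ge H_{n_e-1/2}(a_e,b_e)\ge u_e .
\end{equation}
All these terms are thus equal to $u_e<1$. But $H_\theta(\cdot,b)$ is either strictly increasing or identically one, which is a contradiction.

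So $\ell=\tilde\ell$, and in particular $A=\tilde A$. The tree edges are then recognized as those for which $u_e$ equals one of the values $H_\theta(a_e,b_e)$. The position of $u_e$ among these values gives $\theta_e$ or $n_e$. Thus $\chi=\tilde\chi$, and the Proposition is proved. \hfill$\square$

\section{Construction of the white noise for the diffusion}
\label{sec_diff}

This section proves statement (1). Until the last paragraph, $\Gamma$ is finite.

\subsection{Discretization of the network}

Divide each edge into $2^k$ equal intervals, with $k\geq2$, and put $\delta=2^{-k}$. There are $O(1/\delta)$ mesh intervals $e$, oriented like the edges, and each $S_e$ lies between two constant multiples of $\delta$. Let $m_y$ be half the total length of the intervals adjacent to the mesh point $y$, and let $t_k$ be the first time at which $\sum_ym_y\ell_t(y)=T$. By (P1), this sum converges to $t$ locally uniformly. So $t_k\to T$, and $R_k=e^{U/2}\sqrt{\ell_{t_k}}$ converges uniformly to $R$ on each edge, almost surely.

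By (P2), the Proposition applies to the diffusion observed on the mesh up to $t_k$. For $e=(y,x)$, Eq.~\ref{rates} gives
\begin{equation}
a_e=\frac{R_k(y)^2}{S_e},\qquad b_e=\frac{R_k(x)^2}{S_e}.
\end{equation}
With $\Phi$ the standard normal distribution function, the variables $\zeta_e=-\Phi^{-1}(u_e)$ are independent standard Gaussians. Let $B_k$ have the increment $\zeta_e\sqrt{S_e/2}$ on each $e$, and interpolate it by independent Brownian bridges in the scale $s/2$. Then $B_k$ has exactly the law of $B$, for every $k$.

\subsection{Identification of the increments}

Fix two dyadic points $x_1<x_2$ of an edge and the event ${\cal E}=\{[x_1,x_2]\subset O\}$. We show that
\begin{equation}
B_k(x_2)-B_k(x_1)\ \longrightarrow\ R(x_2)-R(x_1)+\frac12\int_{x_1}^{x_2}\frac\theta R\,ds
\qquad\text{in probability on }{\cal E}.
\label{conv}
\end{equation}
All sums below run over the mesh intervals $e=(y,x)\subset[x_1,x_2]$.

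On ${\cal E}$ and for large $k$, all mesh points of $[x_1,x_2]$ are visited. At most one of the intervals $e$ is then outside the tree, since the tree is connected. For that interval, set $\theta_e=n_e$. Define
\begin{equation}
Y_e=\sqrt{2b_e}-\sqrt{2a_e}+\frac{\theta_e}{\sqrt{2a_e}},
\qquad\text{so that}\qquad
Y_e\sqrt{\frac{S_e}2}=R_k(x)-R_k(y)+\frac{\theta_eS_e}{2R_k(y)} .
\label{Ye}
\end{equation}

The piece of trajectory between the times $t_k$ and $T$ has a diameter that tends to zero. For large $k$, it changes each crossing number by at most one, so the $\theta_e$ are bounded uniformly in $k$. If a tree interval does not meet this piece, then $\theta=\theta_e$ throughout its interior, because the last exit from one of its ends traverses it and fixes all the arrows inside. It follows that $\sum Y_e\sqrt{S_e/2}$ converges almost surely on ${\cal E}$ to the right-hand side of Eq.~\ref{conv}. It remains to show that $\sum|\zeta_e-Y_e|\sqrt{S_e}\to0$ in probability on ${\cal E}$.

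Fix $M$, and restrict to the part of ${\cal E}$ where $R_k\ge1/M$ on $[x_1,x_2]$, where $|\theta_e|\le M$ and $\frac12\le b_e/a_e\le2$ for all $e$, and where at most one $e$ is outside the tree. The rest of ${\cal E}$ has an arbitrarily small probability for large $M$ and $k$. Appendix \ref{app} gives a deterministic constant $C$ such that, for every tree interval,
\begin{equation}
|u_e-\Phi(-Y_e)|\le C\delta .
\end{equation}
Put $v_e=\min(u_e,1-u_e)$, and call $e$ \emph{regular} if it belongs to the tree and $v_e>2C\delta$.

The derivative of $\Phi^{-1}$ at $v$ is at most a constant times $1/\min(v,1-v)$. A regular interval therefore satisfies $|\zeta_e-Y_e|\le C'\delta/v_e$. Since $u_e$ is uniform, the regular intervals contribute in expectation at most
\begin{equation}
O(\delta^{-1})\cdot O(\delta^{1/2})\cdot C'\delta\;\mathbb E\left[\frac{{\bf 1}_{v_e>2C\delta}}{v_e}\right]=O\Big(\delta^{1/2}\ln\frac1\delta\Big).
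\end{equation}
The number of irregular intervals has a bounded expectation, since $\mathbb P(v_e\le2C\delta)\le4C\delta$. Each contributes at most $\max_e|\zeta_e|\sqrt{S_e}+\max_e|Y_e|\sqrt{S_e}$. The first maximum tends to zero in probability because the $\zeta_e$ are Gaussian. The second does so by Eq.~\ref{Ye} and the uniform convergence of $R_k$ to a continuous function. This proves Eq.~\ref{conv}.

\subsection{Passage to the limit}

Let $\Xi(X)$ be the countable family formed by the variables ${\bf 1}_{\cal E}$ and by their products with the right-hand side of Eq.~\ref{conv}, for all dyadic pairs. The laws of $(X,\Xi(X))$ and of $B_k$ do not depend on $k$. So the triples $(X,\Xi(X),B_k)$ are tight, and any limit point has the form $(X,\Xi(X),B)$ with these same marginal laws. By Eq.~\ref{conv}, it satisfies Eq.~\ref{main} for all dyadic pairs, and hence for all pairs by continuity. The field $\xi(dx)=\sqrt{2D}\,e^{-U/2}dB$ is the required white noise.

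If $\Gamma$ is infinite, exhaust it by finite connected subgraphs. The diffusions on $\Gamma$ and on a subgraph can be coupled to coincide up to time $T$ with a probability that tends to one. Complete the white noise of the subgraph by an independent one, and apply the same tightness argument. \hfill$\square$

\section{Reconstruction of the empirical observables from the white noise}
\label{sec_unique}

This section proves statements (2) and (3).

\subsection{The empirical pair is admissible}

Condition (a) follows from (P1) and the absence of explosion. Call \emph{nodes} the vertices and the point $X_T$. The current $n$ is an integer current from $o$ to $X_T$, so it is constant between consecutive nodes.

Suppose that the trajectory leaves a point $x\ne X_T$ for the last time, and let $v$ be the next node in that direction. Since the trajectory does not end between $x$ and $v$, it reaches $v$. Every point between $x$ and $v$ is thus crossed, and its arrow points to $v$. Between two consecutive nodes, each of the sets $\{\sigma=+1\}$ and $\{\sigma=-1\}$ is therefore an interval. This gives (b).

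Starting from $z\in O$ and following the arrows, the times of last visit increase. One obtains a simple route from $z$ to $X_T$. By (P3), all its points lie in $O$, except possibly $X_T$. In particular, $O$ is connected. Being also open and relatively compact, it has a finite boundary.

Let $n_z$ be $n$ minus the unit current along the route. It is an integer current from $o$ to $z$. It differs from $\theta$ by $-\sigma/2$ on the route and by $\sigma/2$ elsewhere on $O$.

Finally, let $x$ be a zero of $\ell$. By (P3), $x\ne o$ and the trajectory never passes through $x$. If $x\neq X_T$, both $n$ and the current of the route vanish near $x$. If $x=X_T$, they vanish near $x$ except on the branch of the final arrival, where both carry one unit towards $x$. In both cases $n_z=0$ near $x$, which gives (c).

\subsection{Uniqueness of the admissible solution}

Let $(\ell,\theta)$ and $(\tilde\ell,\tilde\theta)$ be admissible solutions for the same $B$, and suppose $\ell\neq\tilde\ell$. Their integrals are equal, so there are points $z,\tilde z$ with $\ell(z)>\tilde\ell(z)$ and $\tilde\ell(\tilde z)>\ell(\tilde z)$. Let $K$ be the connected component of $\{\tilde\ell>\ell\}$ that contains $\tilde z$.

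Call \emph{end} of $K$ a boundary point $x$ together with a branch at $x$ that lies in $K$, oriented towards $x$. There are finitely many ends. Take the currents $n_z$ and $\tilde n_{\tilde z}$ given by (c). Since $\tilde z\in K$ and $z\notin K$,
\begin{equation}
\sum_{\text{ends of }K}\big(\tilde n_{\tilde z}-n_z\big)=-1 .
\label{flux}
\end{equation}
We show that every term is nonnegative. At an end, $\ell(x)=\tilde\ell(x)$. If this value is zero, both currents vanish.

Otherwise $\theta$ and $\tilde\theta$ are constant on the branch near $x$. The difference $\Delta=\tilde R-R$ is positive there and vanishes at $x$. The noise cancels when the two copies of Eq.~\ref{main} are subtracted, so that
\begin{equation}
\frac{d\Delta}{ds}=\frac12\left(\frac{\theta}{R}-\frac{\tilde\theta}{\tilde R}\right).
\end{equation}
If $\tilde\theta<\theta$, this derivative is positive near $x$, which is impossible. If $\tilde\theta=\theta$, it is bounded by a constant times $\Delta$, and Gronwall's lemma gives $\Delta=0$ near $x$, which is also impossible. Hence $\tilde\theta\ge\theta+1$, and
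\begin{equation}
\tilde n_{\tilde z}\ge\tilde\theta-\tfrac12\ge\theta+\tfrac12\ge n_z .
\end{equation}
This contradicts Eq.~\ref{flux}. So $\ell=\tilde\ell$, and Eq.~\ref{main} then gives $\theta=\tilde\theta$.

In the coupling of statement (1), two copies of the empirical pair that are conditionally independent given $\xi$ must therefore coincide. So the pair is almost surely a measurable function of $\xi$. This proves statement (2).

\subsection{The noise outside the visited region}

Let $G_k$ be the union of the closed mesh intervals of level $k$ that meet the closure of $O$, and fix a possible value $G$ of $G_k$. Let $\xi^*$ be equal to $\xi$ on $G$ and to an independent white noise outside $G$. On the event $\{G_k=G\}$, the solution for $\xi$ also solves Eq.~\ref{main} for $\xi^*$, so the two solutions coincide.

This event, and the solution on it, thus depend only on the restriction of $\xi$ to $G$. Conditionally on $(\ell,\theta)$, the field $\xi$ is therefore a white noise outside $G_k$. The sets $G_k$ decrease to the closure of $O$, which differs from $O$ by finitely many points. This proves statement (3) and completes the proof of the Theorem. \hfill$\square$

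\section{Application to the inference of the force at finite time}
\label{sec_force}

In this section $U$ and $D$ are $C^1$ on each edge, and $D$ is known. Let $h$ be a Lipschitz function whose support is a compact interval contained in $O$ and in an edge, and which vanishes at the ends of this interval. The data provide the statistic
\begin{equation}
{\cal Y}[h]=\int\frac{h\,\theta}{\sqrt{2D\ell}}\,dx-\int\big(\sqrt{2D}\,h\big)'\sqrt\ell\,dx .
\end{equation}
Integrate Eq.~\ref{main} against $-(\sqrt{2D}\,e^{-U/2}h)'$ and use $U'=-F/D$. Almost surely, for all such $h$ simultaneously,
\begin{equation}
{\cal Y}[h]-\int h\,F\sqrt{\frac{\ell}{2D}}\,dx=\xi[h],\qquad \xi[h]\equiv\int h(x)\,\xi(dx).
\label{tested}
\end{equation}
This is the precise meaning of Eq.~\ref{exact}.

\subsection{Law of the rate function projected on a finite number of modes}

Let $h_1,\dots,h_N$ be deterministic orthonormal Lipschitz functions, each supported by an interval of an edge and vanishing at its ends. The projection of Eq.~\ref{rate} on the modes that have been visited is
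\begin{equation}
T{\cal I}_N=\frac12\sum_{i:\ {\rm supp}\,h_i\subset O}\left({\cal Y}[h_i]-\int h_iF\sqrt{\frac\ell{2D}}\,dx\right)^2 .
\end{equation}
By Eq.~\ref{tested}, $2T{\cal I}_N\le\sum_{i=1}^N\xi[h_i]^2$, with equality when all supports lie in $O$. Let $\epsilon_T$ be the probability that some support does not lie in $O$.

\medskip
\noindent{\bf Corollary 1.} {\it For every $T>0$ and every $\lambda>0$,}
\begin{equation}
\mathbb P(\chi^2_N\ge\lambda)-\epsilon_T\ \le\ \mathbb P(2T{\cal I}_N\ge\lambda)\ \le\ \mathbb P(\chi_N^2\ge\lambda).
\end{equation}

The upper bound does not depend on the force, the network or the duration. The chi-square law holds up to the error $\epsilon_T$, which involves only the covering of the supports and not the relaxation to a steady state.

\subsection{Confidence intervals at all positions and all scales}

Take an edge $[0,1]$ with constant $D$, and the kernels $h_{x,r}(y)=\max(0,1-|y-x|/r)$, whose squared $L^2$ norm is $2r/3$. D\"umbgen and Spokoiny \cite{dumbgen} (Theorem 2.1) proved that, for a white noise $\xi$, the variable
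\begin{equation}
\Lambda=\sup_{0<r\le1/2}\ \sup_{r\le x\le1-r}\left(\frac{|\xi[h_{x,r}]|}{\sqrt{2r/3}}-\sqrt{2\ln\frac1{2r}}\right)
\end{equation}
is almost surely finite. Let $\Lambda_\alpha$ be its quantile of order $1-\alpha$, a universal number. Define the local estimator and the corresponding local average of the true force by
\begin{equation}
\hat F_{x,r}=\frac{\sqrt{2D}\,{\cal Y}[h_{x,r}]}{\int h_{x,r}\sqrt\ell\,dy},\qquad
F_{x,r}=\frac{\int h_{x,r}F\sqrt\ell\,dy}{\int h_{x,r}\sqrt\ell\,dy}.
\end{equation}
Eq.~\ref{tested} and $\int h_{x,r}\,dy=r$ give the following result.

\medskip
\noindent{\bf Corollary 2.} {\it For every $T>0$, with probability at least $1-\alpha$, all windows $[x-r,x+r]\subset O\cap[0,1]$ satisfy simultaneously
\begin{equation}
\big|\hat F_{x,r}-F_{x,r}\big|\le\left(\Lambda_\alpha+\sqrt{2\ln\frac1{2r}}\right)\sqrt{\frac{4D}{3\,T\,r\,\rho_{\min}}},
\end{equation}
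where $\rho_{\min}$ is the minimum of the empirical density on the window.}
\medskip

The right-hand side is computed from the data, and the windows may be chosen after seeing them. If $F$ is H\"older continuous with exponent $\gamma\le1$ and constant $C$, replacing $F_{x,r}$ by $F(x)$ adds at most $Cr^\gamma$. Wherever $\rho$ is bounded below, the choice $r\sim(\ln T/T)^{1/(2\gamma+1)}$ then gives the usual accuracy $(\ln T/T)^{\gamma/(2\gamma+1)}$, without any assumption of ergodicity.

\section{Application to diffusions in disordered media}
\label{sec_disorder}

\subsection{Disordered potential on the line}

Take $\Gamma=\mathbb R$, $o=0$, $D=1/\beta$ and $U=\beta{\cal V}$. Here ${\cal V}$ is any continuous sample of the disorder for which the process does not explode, for instance a Brownian path as in the model of Brox \cite{brox}. With the inferred potential $\hat{\cal V}=-\beta^{-1}\ln\rho$, the field
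\begin{equation}
R=\sqrt T\,e^{\beta({\cal V}-\hat{\cal V})/2}
\end{equation}
measures the inference error.

For $0<x<X_T$ one has $(n,\sigma)=(1,1)$, and for visited $x>\max(0,X_T)$ one has $(n,\sigma)=(0,-1)$. So $\theta=\frac12$ for $x>0$, and by symmetry $\theta=-\frac12$ for $x<0$, whatever the final position.

Normalize $B(0)=0$. For $r>0$, let $R_r$ solve
\begin{equation}
R_r(x)=r+B(x)-\frac14\left|\int_0^x\frac{ds}{R_r}\right|
\label{line}
\end{equation}
up to its first zero on each side, and set $R_r=0$ beyond. This is an ordinary differential equation for $R_r-B$, whose solutions increase strictly with $r$ where they are positive. Since $O$ is an interval, the Theorem gives the following description of the quenched law of the error.

\medskip
\noindent{\bf Corollary 3.} {\it For every such sample ${\cal V}$ and every $T>0$, there is almost surely a unique $r_T$ with $\int e^{-\beta{\cal V}}R_{r_T}^2\,dx=T$. The field $R$ has the law of $R_{r_T}$.}
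\medskip

For standard Brownian motion ($\beta=2$, ${\cal V}=0$) and fixed $r$, the process $R_r^2$ is a squared Bessel process of dimension zero on each side of the origin. This is the profile of the second Ray-Knight theorem. The local time at the fixed time $T$ is thus obtained by keeping the same driving Brownian motion and adjusting the initial value until the area under the profile equals $T$.

\subsection{Disordered ring driven out of equilibrium}

On a ring, the circulation of $F/D$ is arbitrary. As long as $O$ is not the whole ring, $\theta$ is the same as on the line. When $O$ is the whole ring, the arrows converge to $X_T$ along two arcs that start from a common point $c$. The jumps of $n$ and of $\sigma/2$ cancel at $X_T$. Hence there is an integer $\kappa$ such that
\begin{equation}
\theta=\kappa+\frac12\ \text{ on the positive arc from $o$ to $c$},\qquad\theta=\kappa-\frac12\ \text{ on the other arc.}
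\end{equation}
The integer $\kappa$ records the winding of the trajectory, and the position $c$ interpolates continuously between consecutive values of $\kappa$. On this event, the Theorem says that $\ell(o)$, $\kappa$ and $c$ are determined from the noise by the periodicity of $\ell$ and by $\int\ell\,dx=T$. This explains how an integer winding number can be compatible with an exactly Gaussian field.

\section{Conclusion}
\label{sec_conclusion}

For a non-explosive diffusion on a one-dimensional network, observed continuously up to a fixed time $T$, the results can be summarized as follows.

(1) From the trajectory, one computes the empirical density, the empirical current and the directions of the last exits.

(2) The current is shifted by $-\sigma/(2T)$. This shift is of order $1/T$ and does not appear in the large deviations.

(3) The normalized error on the inferred force is then a white noise on the visited region, and this noise determines the density and the shifted current.

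The values of the inferred force are coupled through the empirical density, as stressed in Ref.~\cite{monthus}. The Theorem shows that this coupling is entirely accounted for by the normalization in Eq.~\ref{exact}.

Our proof uses the existence of an occupation density, so it says nothing about diffusions in dimension $d\ge2$. It also does not cover data sampled with a finite time step, or durations chosen by an arbitrary rule in view of the data.

\appendix

\section{Gaussian estimate for the difference of two Poisson variables}
\label{app}

We prove that for each half-integer $\theta$ there is a constant $C_\theta$ such that
\begin{equation}
\left|H_\theta(a,b)-\Phi\left(\sqrt{2a}-\sqrt{2b}-\frac\theta{\sqrt{2a}}\right)\right|\le\frac{C_\theta}{a}
\qquad\text{for }a>0\text{ and }\frac a2\le b\le2a .
\label{gauss}
\end{equation}
We may assume $a\ge2$. Put $P=\sqrt{2a}$ and $Q=\sqrt{2b}$.

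Suppose first that $\theta>0$. The event $N_a\ge N'_b+\theta+\frac12$ means that a sum of $N'_b+\theta+\frac12$ standard exponential variables is at most $a$. Twice this sum is a noncentral chi-square variable with $2\theta+1$ degrees of freedom and noncentrality $2b$. Hence
\begin{equation}
H_\theta(a,b)=\mathbb P\big((Q+Z)^2+\Omega\le P^2\big),
\end{equation}
where $Z$ is a standard Gaussian and $\Omega$ is an independent chi-square variable with $2\theta$ degrees of freedom.

Given $\Omega\le P^2/2$, the conditional probability is $\Phi(\sqrt{P^2-\Omega}-Q)$, up to an error at most $\Phi(-Q)=O(1/a)$. Moreover $\sqrt{P^2-\Omega}=P-\Omega/(2P)+O(\Omega^2/P^3)$. With $g=P-Q-\theta/P$, Taylor's formula shows that the conditional probability equals
\begin{equation}
\Phi(g)-\Phi'(g)\,\frac{\Omega-2\theta}{2P}+O\left(\frac{1+\Omega^2}{P^2}\right).
\end{equation}
This expression remains valid for $\Omega>P^2/2$, where the error term dominates all the others. Taking the expectation and using $\mathbb E\,\Omega=2\theta$ gives Eq.~\ref{gauss}.

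For $\theta<0$, the last identity of Eq.~\ref{Hprop} gives $H_\theta(a,b)=\Phi(P-Q-\theta/Q)+O(1/a)$. Replacing $\theta/Q$ by $\theta/P$ changes the argument by $|\theta||P-Q|/(PQ)$. Since $|y|\,\Phi'(y+y_0)$ is bounded in $y$, uniformly for bounded $y_0$, this costs only $O(1/a)$. \hfill$\square$

\end{document}
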